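# Band-Limited Curves with Corners: Exact Approximation Rates for Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the zero level set of a trigonometric polynomial can outline a polygon. If the polygon has $n$ corners and the Fourier support is a square $\Lambda$, the smallest possible error is $\exp(-(\pi+o(1))\sqrt{|\Lambda|/n})$. Equivalently, each corner costs asymptotically $\pi^{-2}\log^2(1/\epsilon)$ Fourier coefficients at accuracy $\epsilon$. The constant does not depend on the positions of the corners, their angles, or the lengths and slopes of the edges. The lower bound on the error also holds for curved edges. We obtain a similar exact law for the misclassified area in segmentation.

## I. Introduction

The representation of object boundaries by few parameters is a basic problem in imaging. One approach models the boundary as the zero level set of a trigonometric polynomial [1]–[3]. Zou, Poddar and Jacob [1] showed that such a curve can be recovered from a number of samples governed by its bandwidth. Their guarantees assume that the curve is exactly band-limited, which a polygon is not. Nevertheless, their experiments recover the outline of a Chinese character with sharp corners. The model is known to approximate closed curves as the bandwidth grows [2], [4], but the bandwidth that corners consume does not seem to have been studied.

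This paper answers that question for all polygons. We show that the number of Fourier coefficients needed to outline a polygon with $n$ corners to accuracy $\epsilon$ is
$$|\Lambda|=(1+o(1))\,\frac{n}{\pi^2}\log^2\frac1\epsilon ,\qquad \epsilon\to0. \tag{1}$$
Thus the costs of the corners add exactly, and the edges are free to leading order. Special alignments of the corners neither help nor hurt. The same is true of edges with irrational slope, although they lie on no band-limited curve.

The proof works in logarithmic coordinates at each corner, where the size of the level set function is described by a convex function. The signs at a corner force the Hessian determinant of this function to be at least $\pi^{-2}$. We show that the integrals of these determinants over all corners draw on a common budget, which is the number of Fourier coefficients. Conversely, a suitable basis of band-limited functions spreads the budget evenly over the corners, wherever they are. A separate interpolation argument handles the edges.

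This work is related to Newman's rational approximation of $|x|$ [5], [6] and to sign representations of an intersection of two halfspaces [7], [8]. The constant $\pi^{-2}$ comes from the inequality of Passare and Rullgård for amoebas [9]. Its extremal curves are Harnack curves [10], and our local model combines their sign distribution with a standard Zak transform identity [11]. Our basis is chosen as in Forster's isotropic position [12] and Donaldson's balanced metrics [13]. Real Monge–Ampère equations arise in a related way for degenerating Calabi–Yau manifolds [14]. We also borrow the idea of differentiating sections to remove common zeros [15], and our edge estimates resemble those of Coman and Poletsky for exponential curves [16].

## II. Band-Limited Curves and Corners

### A. Level set representation of shapes

We work on $\mathbb T=\mathbb R^2/(2\pi\mathbb Z)^2$; the period does not affect the rates. Let $\mathcal P_K$ be the space of real functions
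$$\psi(\mathbf x)=\sum_{\mathbf k\in\Lambda}c_{\mathbf k}e^{i\mathbf k\cdot\mathbf x},\qquad \Lambda=\mathbb Z^2\cap[-K,K]^2 .$$
We call $K$ the degree, so that $|\Lambda|\sim4K^2$. Logarithms are natural.

A *shape* is an open set $\Omega$ whose boundary $\mathcal C$ is a finite disjoint union of piecewise $C^\infty$ simple closed curves, with $\Omega$ on exactly one side of each. We assume that there are $n\ge1$ corners, at each of which two regular arcs meet with distinct tangent lines. A *polygon* is a shape with straight edges. It need not be convex or connected. We set $\sigma=1$ on $\Omega$ and $\sigma=-1$ outside $\overline\Omega$.

**Definition 1** (Tracing). A function $\psi$ *traces* $\Omega$ within $\epsilon$ if $\sigma\psi>0$ at all points at distance at least $\epsilon$ from $\mathcal C$. The infimum of such $\epsilon$ over $\psi\in\mathcal P_K$ is denoted by $\epsilon_K(\Omega)$.

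Tracing implies that $\{\psi=0\}$ is within Hausdorff distance $O(\epsilon)$ of $\mathcal C$. The sign condition excludes approximations by thin loops, which do not separate the inside from the outside. For example, the curves $1-\cos y=t(\cos x-\cos1)$ have degree one and converge to a segment as $t\downarrow0$.

Throughout, $L$ is a large integer and
$$E_L=\{\mathbf x:\operatorname{dist}(\mathbf x,\mathcal C)\ge e^{-L}\},\qquad \kappa_n=\frac{\sqrt n}{2\pi},\qquad \lg F=\frac{\log|F|}{L^2}.$$

### B. The sign pattern at a corner

Let $\chi(u_1,u_2)=-1$ if both arguments are negative, and $\chi=1$ otherwise. Near a corner $a$ there are smooth coordinates $u=(u_1,u_2)$, linear for a polygon, in which $\sigma=\sigma_a\chi(u)$ with $\sigma_a=\pm1$. The product of the signs in the four quadrants is negative, and this forces complex zeros.

**Lemma 2.** Let $f$ be a real polynomial in two variables. If the product of the four values $f(\pm r_1,\pm r_2)$ is negative, then $f$ has a zero on $\{|z_1|=r_1,\ |z_2|=r_2\}$.

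The next lemma supplies polynomials with this pattern over a range of scales.

**Lemma 3.** Let $h>0$, and let $H$ be a positive definite $2\times2$ matrix with $\|H\|\le B$ and $\det H\ge\pi^{-2}$. For large $L$ there is a real Laurent polynomial $\theta$, with exponents $|\alpha|\le5BhL$ and coefficients of modulus at most $L^{O(1)}$, such that at real points with $|z_k|=e^{-Ls_k}$:

(a) $\chi(z)\theta(z)>0$ and $\lg\theta=\frac12s^THs+o(1)$, uniformly for $|s|\le h$;

(b) $\lg\theta\le\min\{\frac12s^THs,\ 5Bh|s|\}+o(1)$, locally uniformly for $s\in\mathbb R^2$.

### C. Combining local representations

**Definition 4** (Classifier). A *classifier* for a sign function $\sigma$ on a set $E$, of degree $d$ and range $A$, is a quotient $F=p/q$ with $p,q\in\mathcal P_d$ such that $q>0$ and $|F|\le1$ on $\mathbb T$, and $\sigma F\ge e^{-A}$ on $E$.

The numerator of a classifier on $E_L$ traces the shape within $e^{-L}$. Two classifiers can always be written over a common denominator by adding their degrees.

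**Lemma 5** (Gluing). Let $\rho\ge0$ be a quotient of degree $d_\rho$ with positive denominator, and let $b,G>0$. Suppose $F_1$ and $F_2$ are classifiers on $E\cap\{\rho\ge b\}$ and $E\cap\{\rho\le be^G\}$, of degree $d$ and range $A$, with a common denominator $q$. Then $E$ has a classifier of range $A+1$ and degree
$$d+d_\rho\lceil2(A+2)/G\rceil ,$$
whose denominator is a multiple of $q$.

We call this *gluing along $\rho$ with gap $G$*. We often use $\rho_a=2-\cos(x-a_1)-\cos(y-a_2)$, which is comparable to the squared distance from $a$. The three lemmas are proved in Appendix A.

## III. Approximation of Polygons

### A. Necessary bandwidth

We first show that different corners cannot share their cost.

**Proposition 6.** Let $\Omega$ be a shape with $n$ corners. If, for infinitely many $L$, some $\psi_L\in\mathcal P_{\kappa L}$ traces $\Omega$ within $e^{-L}$, then $\kappa\ge\kappa_n$.

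The proof is in Appendix C. It applies Bézout's inequality to combinations of high derivatives of $\psi_L$.

### B. Sufficient bandwidth near the corners

Treating the corners one at a time and gluing the results gives a degree proportional to $n$. To reach $\sqrt n$, all corners must be treated with one denominator.

**Proposition 7.** Let $\Omega$ be a shape with $n$ corners, let $0<\eta<1/6$, and let $\delta>0$. For large $L$, the points of $E_L$ within $e^{-2\eta L}$ of a corner have a classifier of degree $(\kappa_n+\delta)L$ and range $\delta L^2$.

One cannot simply prescribe Taylor coefficients at the corners, since such conditions are highly dependent when, for example, many corners are collinear. The proof, in Appendix D, lets a minimization problem choose which monomials are used at each corner.

### C. Sufficient bandwidth along the edges

**Proposition 8.** Let $\Omega$ be a polygon and let $0<\eta<1/6$. For large $L$, the points of $E_L$ at distance at least $e^{-3\eta L}$ from all corners have a classifier of degree $(C\eta^{1/6}+o(1))L$ and range $L$. Here $C$ depends only on $\Omega$.

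The proof is in Appendix E. No arithmetic condition on the slopes is needed.

### D. Polygons: approximation theorem

Combining these propositions, as in Appendix F, gives the main result, which is equivalent to (1).

**Theorem 9.** For every polygon $\Omega$ with $n$ corners,
$$\lim_{K\to\infty}\frac{\log\epsilon_K(\Omega)}{K}=-\frac{2\pi}{\sqrt n}.$$

## IV. Application in Segmentation

In segmentation, and in the image model of [2], a natural measure of error is the misclassified area
$$\Delta_K(\Omega)=\inf_{\psi\in\mathcal P_K}\operatorname{area}\{\sigma\psi\le0\}.$$
This measure tolerates more rounding of the corners, and the cost per corner is exactly halved.

**Proposition 10.** For every polygon $\Omega$ with $n$ corners,
$$\lim_{K\to\infty}\frac{\log\Delta_K(\Omega)}{K}=-2\pi\sqrt{\frac2n}.$$

The proof is in Appendix F. The lower bound applies to any algorithm that outputs a region $\{\psi>0\}$ with $\psi\in\mathcal P_K$, however many samples it uses.

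## V. Comparisons with State of the Art

The approximation statements in [2], [4] are qualitative. Filtering $\sigma$ with a Jackson kernel gives $\epsilon_K=O(1/K)$. Rational methods [5], [6] resolve corner singularities with an error that is root-exponential in the number of parameters, but they approximate functions rather than closed level sets.

The closest published results that we know concern a single quadrant. Beigel, Reingold and Spielman [7] represent its signs on an $M\times M$ grid by a polynomial of degree $O(\log M)$, and Sherstov [8] shows that this order is necessary. These bounds hold up to constant factors and use edges that are algebraic. On the torus, an edge of irrational slope is transcendental. Substituting a Taylor approximation of its equation into the construction of [7] costs degree $O(L^2)$, which gives an error of only $e^{-c\sqrt K}$.

The inequality of [9] is sharp by [10], but it concerns one global system of monomial coordinates. The corners of a general polygon have no such common system. Theorem 9 gives exponential convergence for every polygon, together with the exact exponent and its dependence on $n$.

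## VI. Discussion and Conclusion

At high accuracy, the bandwidth of a polygon measures only its number of corners. The result is asymptotic for a fixed polygon. We give no rate for the $o(1)$ term and make no claim about numerical conditioning. Straightness of the edges is used only in Proposition 8, and we do not know whether the upper bound holds for all piecewise analytic boundaries.

## VII. Appendix

We use the following known facts, with $dd^c=\frac i\pi\partial\bar\partial$.

**(F1)** (Alexandrov; see [17].) At almost every $s$, a convex function $N$ has a second-order Taylor expansion with Hessian $H=\nabla^2N(s)$, and its subgradients at $s'$ equal $\nabla N(s)+H(s'-s)+o(|s'-s|)$. Its distributional Hessian dominates $\nabla^2N\,ds$.

**(F2)** (Brenier, McCann; see [17].) Given a bounded open set $O\subset\mathbb R^2$ and a closed square of the same area, there is a convex function on $\mathbb R^2$ with subgradients in the square and Hessian determinant $1$ almost everywhere on $O$.

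**(F3)** [18], [19] The measure $\mathrm{MA}(N)$, defined as the area of the subgradient image, is weakly continuous under locally uniform convergence of convex functions. The same holds for $(dd^cU)^2$ and continuous plurisubharmonic $U$. If $U(\zeta)=N(s)$ with $s_k=-\log|\zeta_k|$, then $(dd^cU)^2$ pushes forward to $2\,\mathrm{MA}(N)$.

**(F4)** ([9]; see [10, Corollary 2].) For a nonzero polynomial $f$, the mean of $\log|f|$ over $\{|z_k|=e^{x_k}\}$ is convex in $x\in\mathbb R^2$. Its Monge–Ampère measure is at least $\pi^{-2}dx$ on the set of $x$ for which $f$ has a zero on that torus.

### A. Proofs of Lemmas 2, 3 and 5

*Proof of Lemma 2.* If there is no zero, the winding number $m$ of $z_1\mapsto f(z_1,z_2)$ is independent of $z_2$. For $z_2=\pm r_2$, conjugation symmetry shows that the argument changes by $m\pi$ along the upper half circle. So $f(r_1,z_2)f(-r_1,z_2)$ has sign $(-1)^m$ in both cases, and the fourfold product is positive. ∎

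*Proof of Lemma 3.* Put $H_0=H/(\pi\sqrt{\det H})$, so that $\det H_0=\pi^{-2}$ and $H_1=H-H_0\succeq0$. Define
$$\Theta(z)=\sum_{\alpha\in\mathbb Z^2}(-1)^{\alpha_1\alpha_2}e^{-\alpha^TH_0^{-1}\alpha/2}z^\alpha .$$
Since $(-1)^{\alpha_1\alpha_2}=\frac12\sum_{m\in\{0,1\}^2}(-1)^{m_1m_2+m\cdot\alpha}$, Poisson summation gives
$$\Theta(e^w)=\sum_{m\in\mathbb Z^2}(-1)^{m_1m_2}e^{(w+i\pi m)^TH_0(w+i\pi m)/2}.$$
Let $z_k=(-1)^{j_k}e^{x_k}$ with $j_k\in\{0,1\}$. Shifting $m$ by $j$ yields
$$\Theta(z)=\chi(z)\,e^{x^TH_0x/2}\,W\big(\tfrac12H_0x+\tfrac12(j_2,j_1)\big),$$
$$W(\xi)=\sum_m(-1)^{m_1m_2}e^{-\pi^2m^TH_0m/2}e^{2\pi im\cdot\xi}.$$

Because $\det(\pi H_0)=1$, we can write $\pi m^TH_0m=bm_1^2+(b'm_1-m_2)^2/b$ with $b>0$. For $\varphi(t)=e^{i\pi(b'+ib)t^2}$, a Gaussian integral gives
$$\int_{\mathbb R}\varphi(t+m_1)\overline{\varphi(t)}e^{-2\pi im_2t}dt=\frac{(-1)^{m_1m_2}}{\sqrt{2b}}e^{-\pi^2m^TH_0m/2}.$$
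Comparing Fourier coefficients, we find
$$W(\xi)=\sqrt{2b}\,\Big|\sum_{k\in\mathbb Z}\varphi(\xi_2+k)e^{2\pi ik\xi_1}\Big|^2\ge0.$$

The function $W$ is continuous, periodic and not identically zero, so finitely many of its translates have no common zero. Hence a finite sum $\sum_y\Theta(e^{y_1}z_1,e^{y_2}z_2)$ equals $\chi(z)\exp(\frac12x^TH_0x+O(1+|x|))$. Let $\theta_0$ be its truncation to $|\alpha|\le2BhL$. The term of index $\alpha$ in $\Theta$ has modulus
$$\exp\big(\tfrac12x^TH_0x-\tfrac12(\alpha-H_0x)^TH_0^{-1}(\alpha-H_0x)\big).$$
So truncation causes a relative error $O(e^{-cL^2})$ for $|x|\le hL$, and $\log|\theta_0|\le\frac12x^TH_0x+O(1+|x|)$ everywhere.

Next let
$$\theta_1=\sum_{y\in\mathbb Z^2,\ |y|\le2hL}e^{-y^TH_1y/2}z^{2\lfloor H_1y/2\rfloor}>0.$$
Completing the square gives $\log\theta_1\le\frac12x^TH_1x+O(|x|+\log L)$, with equality for $|x|\le hL$. Take $\theta=\theta_0\theta_1$. The remaining bound $5Bh|s|$ follows from the sizes of its exponents and coefficients. ∎

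*Proof of Lemma 5.* Let $M=\lceil2(A+2)/G\rceil$ and $w=\rho^M/(\rho^M+b^Me^{MG/2})$. Put $F=wF_1+(1-w)F_2$. Where only one classifier is valid, the other has weight at most $e^{-A-2}$. Thus $\sigma F\ge(1-2e^{-2})e^{-A}\ge e^{-A-1}$ on $E$. ∎

### B. Profiles and the sum of squares function

Fix $0<\eta<1/6$ and put $S^*=[\eta/2,2]^2$. In Appendices B–D, constants may depend on $\eta$ and $\Omega$.

By Hermite interpolation, choose real trigonometric polynomials $z_1,z_2$ that agree with $u_1,u_2$ to an order exceeding $4/\eta$ at every corner. Then $z=(z_1,z_2)$ is a holomorphic chart near each corner. A point of this chart, real or complex, *lies over* $s$ if $|z_k|=e^{-Ls_k}$. At real points with $|z_1|,|z_2|\le e^{-\eta L/2}$ we have
$$u_k=z_k+o(e^{-2L}). \tag{2}$$
In particular, $\sigma=\sigma_a\chi(z)$ over $S^*$.

A sequence of families $\mathcal F_L\subset\mathcal P_K$ is *admissible* if $K=O(L)$, $\#\mathcal F_L=O(L^2)$ and $\big|\log\max_{f\in\mathcal F_L}\|f\|_\infty\big|=O(L^2)$. At a corner $a$, expand $f=\sum f_\alpha z^\alpha$ and put
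$$b_\alpha=\max_{f\in\mathcal F_L}|f_\alpha|,\qquad t_\alpha(s)=L^{-2}\log b_\alpha-\alpha\cdot s/L .$$

Let $s$ range over a compact subset of $(0,\infty)^2$. Cauchy's estimate gives $b_\alpha\le e^{O(L^2)}C^{|\alpha|}$. Given $C''$, the terms with $|\alpha|>C'L$ therefore sum to at most $e^{-C''L^2}$ if $C'$ is large, even after multiplication by $|\alpha|^{O(L)}$. On the other hand, Lagrange interpolation on a real square of side $e^{-O(L)}$ shows that some $f$ reaches $e^{-O(L^2)}$ on the bidisc $|z_k|\le e^{-Ls_k}$. Thus only $O(L^2)$ terms matter, and the convex functions $\max_\alpha t_\alpha$ are locally bounded.

Along a subsequence these functions converge uniformly on $S^*$ to a convex function $N_a$, which we call the *profile* at $a$.

Let $J$ be the Jacobian determinant of $z$, and let $\vartheta_k=z_k\partial/\partial z_k$. The vector fields $J\vartheta_k$ have real trigonometric polynomial coefficients. By induction, $J^{2(j_1+j_2)}\vartheta_1^{j_1}\vartheta_2^{j_2}f$ lies in $\mathcal P_{K+C(j_1+j_2)}$. For $\beta>0$ and $r=\lfloor\beta L\rfloor$, define
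$$\gamma=e^{-L^3}+\sum_{f\in\mathcal F_L}\ \sum_{0\le j_1,j_2\le r}\big|J^{4r}\vartheta_1^{j_1}\vartheta_2^{j_2}f\big|^2 . \tag{3}$$
This is a sum of squared moduli of elements of $\mathcal P_{K+Cr}$, and it is the same function for all corners.

**Lemma 11.** Let $\mathcal D$ be a closed disc of radius $\tau$ whose concentric double lies in the interior of $S^*$. Suppose that the subgradients of $N_a$ on the double are within $\beta/4$ of a point $-p$. Let $I=\{\alpha\in\mathbb Z_{\ge0}^2:\|\alpha/L-p\|_\infty\le\beta/2\}$. Then:

(a) $t_\alpha\le N_a-\beta\tau/4+o(1)$ on $\mathcal D$, uniformly for $\alpha\notin I$;

(b) for each $\alpha\in I$ there is $g_\alpha\in\mathcal P_{K+Cr}$ such that $|g_\alpha|^2\le e^{o(L^2)}\gamma$ everywhere and, over $\mathcal D$,
$$J^{-4r}g_\alpha=b_\alpha z^\alpha+O\big(e^{L^2(N_a(s)-\beta\tau/5)}\big);$$

(c) $\lg\gamma=2N_a+o(1)$ uniformly at all complex points over $\mathcal D$.

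*Proof.* If $\alpha\notin I$, there is a unit vector $\mathbf e$ with $(p-\alpha/L)\cdot\mathbf e>\beta/2$. So $t_\alpha-N_a$ increases by at least $\beta\tau/4$ from $s$ to $s+\tau\mathbf e$, where it is at most $o(1)$. This proves (a).

Let $\Pi$ be the Lagrange polynomial on the rectangular grid $I$ that equals $1$ at $\alpha$ and $0$ elsewhere. It has degree at most $r$ in each variable, and its coefficients are bounded by $e^{O(L\log L)}$. Choose $f$ with $f_\alpha=\pm b_\alpha$, and put $g_\alpha=\pm J^{4r}\Pi(\vartheta)f$. The global bound follows from Cauchy–Schwarz. The expansion follows from (a), since $\Pi(\vartheta)z^{\alpha'}=\Pi(\alpha')z^{\alpha'}$.

In (c), the upper bound holds termwise. For the lower bound, apply (b) to the $\alpha$ that maximizes $t_\alpha(s)$, which lies in $I$ by (a). ∎

### C. Proof of Proposition 6

We prove a slightly more general claim. Let $X\subset[\eta,1]^2$ be open, and let $X_L\subset X$ be compact with $|X\setminus X_L|\to0$. Suppose $\psi_L\in\mathcal P_{\kappa L}$ satisfies $\sigma\psi_L>0$ at the real points over $X_L$, at every corner. Then
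$$4\pi^2\kappa^2\ge n|X|. \tag{4}$$
The proposition follows by taking $X=(\eta,1-\eta)^2$ and letting $\eta\to0$.

Normalize $\|\psi_L\|_\infty=1$, and pass to profiles $N_a$ of the families $\{\psi_L\}$.

*Step 1: the cost of one corner.* Let $\tilde\psi$ be a Taylor polynomial of $\psi_L$ in $z$, of order at least $L^2$ and high enough to preserve the signs over $X_L$. Let $m_L(s)$ and $\mathcal N_L(s)$ be the maximum and the mean of $\log|\tilde\psi|$ on the torus over $s$. By Appendix B, $m_L/L^2\to N_a$.

Poisson's inequality on the bidisc, applied to the nonpositive function $\log|\tilde\psi|-m_L(s)$, gives
$$m_L\big(s+(1/L,1/L)\big)-m_L(s)\le c\,\big(\mathcal N_L(s)-m_L(s)\big)\le0$$
with an absolute $c>0$. Hence $\mathcal N_L/L^2\to N_a$ locally uniformly on $X$. By Lemma 2 and (F4), $\mathrm{MA}(\mathcal N_L/L^2)\ge\pi^{-2}ds$ on $X_L$. By (F3),
$$\mathrm{MA}(N_a)\ge\pi^{-2}ds\quad\text{on }X. \tag{5}$$

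*Step 2: the common budget.* Fix $\beta>0$ and let $U=\frac12\log\gamma$ on the complexified torus. By Crofton's formula, the mass of $(dd^cU)^2$ is the mean number of isolated common zeros of two random linear combinations of the functions squared in (3). These correspond to polynomials of degree at most $2(\kappa L+Cr)$ in each variable. Bézout's inequality on $\mathbb P^1\times\mathbb P^1$ gives
$$\int(dd^cU)^2\le8(\kappa+C\beta)^2L^2. \tag{6}$$

Every point of $X$ at which $N_a$ is differentiable is the center of a disc as in Lemma 11. The interiors of these discs cover an open subset of $X$ of full measure. Let $0\le\phi_a\le1$ be continuous with compact support in that subset.

Pull $U/L^2$ back by the covering $z_k=\zeta_k^L$, which has degree $L^2$. By Lemma 11(c), the pullbacks converge uniformly to $N_a(-\log|\zeta_1|,-\log|\zeta_2|)$ near the support of $\phi_a$. By (F3),
$$L^{-2}\int\phi_a\,(dd^cU)^2\longrightarrow2\int\phi_a\,d\mathrm{MA}(N_a).$$
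The charts at different corners are disjoint. So (5) and (6) give $2\pi^{-2}\sum_a\int\phi_a\,ds\le8(\kappa+C\beta)^2$. Let $\int\phi_a\,ds\to|X|$ and then $\beta\to0$ to obtain (4). ∎

### D. Proof of Proposition 7

We first construct profiles with large Hessian determinants.

**Lemma 12.** Let $S$ be a closed square or triangle in the interior of $S^*$, and let $\kappa>0$. There are admissible families in $\mathcal P_{\kappa L/2}$ all of whose profiles satisfy
$$\det\nabla^2(2N_a)\ge\frac{4\kappa^2}{n|S|}\quad\text{almost everywhere on }S.$$

*Proof.* Let $D=\dim\mathcal P_{\kappa L/2}\sim\kappa^2L^2$. Given a basis, collect its coefficients of $z^\alpha$ at $a$ into $\mathbf b_{a,\alpha}\in\mathbb R^D$, and set
$$\mathbf G_a(s)=\sum_\alpha\mathbf b_{a,\alpha}\mathbf b_{a,\alpha}^Te^{-2L\alpha\cdot s}.$$
These Gram matrices are continuous in $s$, and they are positive definite by analytic continuation. So $\sum_a\int_S\log\operatorname{tr}\mathbf G_a\,ds$ attains a minimum among bases of determinant one relative to a fixed basis. At the minimum, variation by traceless matrices gives
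$$\sum_a\int_S\frac{\mathbf G_a}{\operatorname{tr}\mathbf G_a}\,ds=\frac{n|S|}{D}\,\mathbf I. \tag{7}$$
Let $\mathcal F_L$ be this basis, scaled so that its largest sup norm is one.

Fix $a$ and put $p_\alpha(s)=|\mathbf b_{a,\alpha}|^2e^{-2L\alpha\cdot s}/\operatorname{tr}\mathbf G_a(s)$, so that $\sum_\alpha p_\alpha=1$. Each rank-one term on the left of (7) is dominated by the right side. Hence
$$\int_Sp_\alpha\,ds\le n|S|/D.$$
Where $N_a$ is differentiable, Lemma 11(a) shows that the distribution of $\alpha/L$ under $p_\alpha(s)$ concentrates at $-\nabla N_a(s)$. For continuous $\phi\ge0$ of compact support, it follows that
$$\int_S\phi(-\nabla N_a)\,ds\le\lim\frac{n|S|}{D}\sum_{\alpha\in\mathbb Z^2}\phi(\alpha/L)=\frac{n|S|}{\kappa^2}\int\phi .$$
Thus $\nabla N_a$ expands area by at least $\kappa^2/(n|S|)$. Applying this to small discs and using (F1) gives the same lower bound for $\det\nabla^2N_a$. ∎

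We next turn such profiles into classifiers. The profiles need not be smooth.

**Lemma 13.** Let $Z$ be a compact subset of the interior of $S^*$. Suppose admissible families in $\mathcal P_{\kappa L/2}$ have profiles with $\det\nabla^2(2N_a)\ge\pi^{-2}$ almost everywhere on $Z$. For every $\delta'>0$ and all large $L$ in the subsequence, there are classifiers $F_a$ for $\chi(z)$ on the real points over $Z$ at $a$. They have a common denominator, degree $(\kappa+\delta')L$ and range $\delta'L^2$.

*Proof.* Fix $0<\delta<1$. Choose $B\ge1$ so that $\|\nabla^2(2N_a)\|\le B$ for all $a$, outside a subset of $Z$ of area less than $\delta$. Put $\lambda=20B/\delta$, and choose $\omega>0$ with
$$2\omega+(B+2)\lambda\sqrt\omega\le\delta/10.$$

Consider the squares of a grid of mesh $h$ that meet $Z$. Call a center $c$ *good* if, for every $a$, the function $2N_a$ is within $\omega h^2$ of a quadratic polynomial $P$ on $|s-c|\le3\lambda h$, where the Hessian $H$ of $P$ satisfies the hypotheses of Lemma 3. By (F1) and dominated convergence, the bad squares have total area at most $2\delta$ when $h$ is small. We fix a small $h$ before letting $L\to\infty$.

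For each corner and center we construct a quotient $F_c$ such that, at real points:

1. $\chi(z)F_c>0$ and $\lg F_c\ge-\delta h^2/8$ over $|s-c|\le h$;
2. $\lg F_c\le\delta|s-c|^2/4+o(1)$ over the rest of $S^*$;
3. $|F_c|\le e^{CBhL^2}$ on $\mathbb T$.

*Step 1: good centers.* By convexity, the subgradients of $N_a$ vary by $O(B\lambda h)$ on $|s-c|\le2\lambda h$. So for small $h$, Lemma 11 applies with $\beta=\delta$ and $\tau=\lambda h$. Let $\alpha$ maximize $t_\alpha(c)$.

We have $2t_\alpha\le P+\omega h^2+o(1)$ near $c$, and $2t_\alpha(c)\ge P(c)-\omega h^2-o(1)$. Testing at distance $\sqrt\omega\,h$ from $c$ gives $|2\nabla t_\alpha-\nabla P(c)|\le(B+2)\sqrt\omega\,h$. Consequently, on $|s-c|\le\lambda h$,
$$\big|2t_\alpha(s)+\tfrac12(s-c)^TH(s-c)-2N_a(s)\big|\le\delta h^2/10+o(1). \tag{8}$$
In particular, $N_a-t_\alpha=O(B\lambda^2h^2)$ there, which is less than $\beta\tau/6$ for small $h$. Lemma 11(b) then gives $\lg g_\alpha=t_\alpha+o(1)$ on this disc.

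With $M=\lceil3BhL\rceil$ and $\theta$ from Lemma 3, define
$$F_c=\frac{g_\alpha^2}{\gamma}\;\theta(e^{Lc_1}z_1,e^{Lc_2}z_2)\prod_{k=1}^2\frac{z_k^{2M}}{z_k^{2M}+e^{-6ML}} .$$
The last product is $1-o(1)$ over $S^*$. It also cancels the poles of $\theta$, which together with $g_\alpha^2\le e^{o(L^2)}\gamma$ gives property 3.

Lemmas 3 and 11(c), together with (8), give property 1, and property 2 for $|s-c|\le\lambda h$. Beyond that radius,
$$\lg F_c\le5Bh|s-c|+o(1)\le\delta|s-c|^2/4+o(1).$$
All these quotients have the same denominator, and degree $(\kappa+C\delta+CBh)L$.

*Step 2: blending.* Suppose every center has a quotient with properties 1–3. With $\mathbf 2=(2,2)$, put
$$w_c=e^{-\delta L^2|c|^2}z^{2\lfloor\delta L(\mathbf 2-c)\rfloor},\qquad F=\frac{\sum_cw_cF_c}{e^{-L^3}+\sum_cw_c}.$$
This adds $C\delta L$ to the degree. Over $s\in Z$, the normalized weight of $F_c$ has $\lg$ equal to
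$$-\delta\big(|s-c|^2-\min_{c'}|s-c'|^2\big)+o(1),$$
and the minimum is at most $h^2/2$.

The nearest center contributes a term of the correct sign with $\lg\ge-\delta h^2/8-o(1)$. A term of the wrong sign has $|s-c|>h$, and hence $\lg\le-\delta h^2/4+o(1)$. The number of centers is fixed, so the correct sign prevails. Dividing $F$ by the bound in property 3 gives a classifier of range $(CBh+\delta h^2)L^2$.

If the profiles are $C^2$ near $Z$ and satisfy the determinant bound everywhere on $Z$, then all centers are good for large $B$ and small $h$. Since $\delta$ and then $h$ may be taken arbitrarily small, the lemma is proved in this smooth case.

*Step 3: bad centers.* Let $Z'$ be the union of the closed discs of radius $h$ about the bad centers. It has an open neighborhood of area at most $C\delta$. Apply (F2) to this neighborhood and mollify. By (F1) and the concavity of $\sqrt{\det}$, we obtain a smooth convex function $N'$ with
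$$\det\nabla^2N'\ge1\ \text{ on }Z',\qquad -\nabla N'\in[0,C\sqrt\delta]^2 .$$
The monomials
$$e^{L^2(N'(y)-y\cdot\nabla N'(y))}z^{\lfloor-L\nabla N'(y)\rfloor},\qquad y\in S^*\cap L^{-1}\mathbb Z^2,$$
form admissible families of degree $C\sqrt\delta\,L$, with profile $N'$ at every corner.

The smooth case now gives classifiers over $Z'$ with a common denominator, degree $C\sqrt\delta\,L$ and range $\delta h^2L^2/8$. They satisfy properties 1–3 at every bad center. Step 2 applies, with total degree $(\kappa+C\sqrt\delta+CBh)L$. Choose $\delta$ and then $h$ small enough. ∎

*Proof of Proposition 7.* Apply Lemmas 12 and 13 with $Z=S=[\eta,1+\eta]^2$ and $\kappa=\kappa_n$. Every infinite set of integers $L$ contains a subsequence with profiles. The classifiers $F_a$ therefore exist for all large $L$.

Consider the points of $E_L$ within $e^{-2\eta L}$ of $a$. Those with both $|z_k|\ge e^{-(1+\eta)L}$ lie over $S$ and are classified by $\sigma_aF_a$. Those with some $|z_k|\le e^{-(1+\eta/2)L}$ are classified by the constant $\sigma_a$. Indeed, by (2), such a point would be within $o(e^{-L})$ of an edge if $u_1$ and $u_2$ were both negative.

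Glue along $z_1^2$ and $z_2^2$, and then join the corners along the functions $\rho_a$, keeping a common denominator throughout. There are at most $3n$ gluings, each with gap $\eta L$. They add $O(\delta'L/\eta)$ to the degree. Taking $\delta'$ small completes the proof. ∎

### E. Proof of Proposition 8

Symbols in this subsection are local, and constants do not depend on $\eta$. Following Newman's idea [5], for $5\le A\le A'$ put
$$R_{A,A'}(t)=\frac14\sum_{k=0}^{\lceil A'/A\rceil}\frac{te^{-kA}}{t^2+e^{-2kA}} .$$
This function is odd and has degree $O(A'/A)$. For $t>0$, the summands equal $1/(2\cosh(\log t+kA))$. Hence $|R_{A,A'}|\le1$ on $\mathbb R$, and $R_{A,A'}\ge e^{-A}$ on $[e^{-A'},1]$.

**Lemma 14.** There is an absolute constant $T_0$ with the following property. Let $v=y-\tau x$ with $|\tau|\le1$, let $L$ be large, and let $T_0\le T\le L/2$. Put
$$m=\Big\lceil5\Big(\frac{L}{T+\log L}\Big)^{1/3}\Big\rceil,\quad \nu=m^3,\quad d=m^2+\frac\nu T,\quad A=\sqrt{\frac{dL}{T}} .$$
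Then $\operatorname{sgn}v$ has a classifier of degree $O(TA)$ and range $A+2$ on
$$\{|x|,|y|\le e^{-T},\ |v|\ge e^{-2L}\}.$$

*Proof.* The definitions give $5\le A=O(L/\sqrt{\log L})$, $A^2\le2\nu L$, and $\nu(T+\log m)\ge30L$. Write $R=R_{A,3L}$.

By Dirichlet's theorem there are integers $p$ and $1\le q\le4m$ such that $\mu=q\tau-p$ satisfies $|\mu|\le1/(4m)$. Suppose first that $\mu\ne0$, and set $w=qv/\mu$. Then $qy-px=\mu(x+w)$.

*Step 1: a function that is very small on the line.* Let $k=m^2$. Consider the $\nu$ distinct nodes $\lambda=j+l\mu$, where $0\le j<k$ and $0\le l<m$. Let $\mathcal L_\lambda$ be their Lagrange polynomials, and let $\omega(\zeta)=\prod_\lambda(\zeta-\lambda)$. For $t\in[-1,1]$, define
$$I_t=\sum_\lambda\mathcal L_\lambda(t)\,e^{ijx+il(qy-px)}=\sum_j\frac1{2\pi i}\oint_{|\zeta-j|=1/2}\frac{\omega(t)-\omega(\zeta)}{(t-\zeta)\,\omega(\zeta)}\,e^{i\zeta x+i(\zeta-j)w}d\zeta .$$
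This is a complex trigonometric polynomial of degree $O(m^2)$.

On the $j$th circle,
$$|\omega(\zeta)|\ge4^{-\nu}\big(j!\,(k-1-j)!\big)^m\ge(ck)^\nu,$$
and the difference quotient of $\omega$ is at most $\nu(3k)^\nu$. So $|I_t|\le C^\nu$ for complex $|x|,|w|\le1$, however small $\mu$ is.

On $w=0$, the function $I_t$ is the value at $t$ of the interpolant of $\zeta\mapsto e^{i\zeta x}$. For real $x$, the remainder formula gives
$$|I_t-e^{itx}|\le|\omega(t)|\,|x|^\nu/\nu!\le(6|x|/m)^\nu .$$

Now put
$$g=\operatorname{Re}\left[\frac{e^{i(qy-px)}-1}{i\mu}\int_0^1I_t\,dt-\frac{e^{ix}-1}{i}\int_0^1I_{\mu t}\,dt\right],$$
regarded as a function of $(x,w)$. On $w=0$ the bracket would vanish if $I_t$ were replaced by $e^{itx}$. Hence, for $|x|\le1/2$,
$$|g(x,0)|\le2(6|x|/m)^\nu,\qquad \partial_wg(0,0)=1.$$
By Cauchy's estimate, the derivatives of $g$ of order at most two are bounded by some $\Xi=C^\nu$ on $|x|,|w|\le1/2$.

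*Step 2: a normal coordinate.* The derivative $\partial_wg$ may vanish elsewhere on the line, so we average over translates. Let $g_\xi(x,w)=g(x-\xi,w)$, and let $\langle\cdot\rangle$ be the mean over $|\xi|\le2e^{-T}$. Translation and $\partial_w$ preserve the degree, so
$$V_3=\frac{\langle g_\xi\,\partial_wg_\xi\rangle}{\langle(\partial_wg_\xi)^2\rangle}$$
has degree $O(m^2)$.

Let $|x|\le e^{-T}$ and $|w|\le1/(4\Xi)$. Then $\partial_wg_\xi\ge1/2$ whenever $|x-\xi|\le1/(4\Xi)$, so the denominator is at least $1/(32\Xi)$. Taylor's theorem gives
$$|V_3-w|\le32\Xi^2\big(2(18e^{-T}/m)^\nu+\Xi w^2\big)\le e^{-15L}+32\Xi^3w^2,$$
provided $T_0$ is large.

Thus $|V_3-w|\le|w|/2$ for $e^{-2L}\le|w|\le e^{-C_1\nu}$, with an absolute constant $C_1$. Add a sufficiently small constant to the denominator to make it positive on $\mathbb T$. Since $|w|\ge|v|$, the quotient $\operatorname{sgn}(\mu)R(V_3)$ classifies the part of our set where
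$$|v|\le b_3:=|\mu|e^{-C_1\nu}/q .$$

*Step 3: widening the strip.* Suppose we have a classifier where $|v|\le b$. Suppose also that a trigonometric polynomial $V$ of degree $O(d)$ satisfies, on a wider strip,
$$|V|\le1,\qquad |V-v|\le|v|/2+be^{-\nu}. \tag{9}$$
On that strip, $|V|\le b/4$ implies $|v|\le b$, while $|V|\ge7be^{-\nu}$ implies $V/v\ge1/4$. So we can glue the given classifier to $R(V)$ along $V^2$, with gap at least $\nu$. The added degree is
$$O\big(d(L/A+A/\nu)\big)=O(dL/A)=O(TA).$$

We use this twice. Let $X$ and $Y$ be the Taylor polynomials of $\arcsin t$ and $\sin(\mu\arcsin t)$ of degree $\lceil(C_1+3)\nu/T\rceil$. On the unit disc these two functions are bounded by $2$ and $2|\mu|$, respectively. By Cauchy's estimate,
$$V_2=\big(\sin(qy-px)-Y(\sin x)\big)/q$$
satisfies (9) with $b=b_3$ where $|v|\le1/(4q)$. Likewise,
$$V_1=X(\sin y)-\tau X(\sin x)$$
satisfies (9) with $b=1/(4q)$ on the whole set.

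If $\mu=0$, start from $R(\sin(qv)/q)$ on $|v|\le1/(4q)$ and use only $V_1$. ∎

*Proof of Proposition 8.* Place a corner $a$ at the origin, and let $T_1\ge T_0$ be a large constant. For $T_1\le T\le3\eta L$, consider the part of $E_L$ in the annulus $e^{-4T}\le|\mathbf x|\le e^{-T}$.

Let $\tilde u$ be the linear form $u_1-u_2$ evaluated at $(\sin x,\sin y)$. Where $\tilde u\ge-e^{-5T}$, we have $u_1-u_2\ge-Ce^{-T}|\mathbf x|$. So either $u_1\ge u_2$, or $u_1$ and $u_2$ have the same sign and size comparable to $|\mathbf x|$. In both cases $\chi(u)=\operatorname{sgn}u_1$ and $|u_1|\ge ce^{-L}$, so Lemma 14 applies, after exchanging $x$ and $y$ if necessary. The same holds for $u_2$ where $\tilde u\le e^{-5T}$.

Glue the two classifiers along $2+R_{5,5T}(\tilde u)$, between the levels $2\pm e^{-6}$. This gives a classifier on the annulus of degree
$$O(TA)=O\big(L\,[(T/L)^{1/6}+(T+\log L)^{-1/2}]\big).$$
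The annuli with $T=2^jT_1\le3\eta L$ cover $e^{-3\eta L}\le|\mathbf x|\le e^{-T_1}$. Their degrees sum to
$$O\Big(\eta^{1/6}L+\frac{L\log\log L}{\sqrt{\log L}}\Big).$$
Glue successive annuli along $\rho_a$, with gap at least $T$. All ranges remain $O(L/\sqrt{\log L})$, so the added degree is $o(L)$ in total.

Near any other point of $\mathcal C$, Lemma 14 with a constant $T$ gives a classifier of degree and range $o(L)$. Near a point off $\mathcal C$, a constant suffices. Thus each $a\in\mathbb T$ has a number $t_a>0$, independent of $L$ and $\eta$, such that the part of our set in $\{\rho_a\le2t_a\}$ has a classifier.

Choose a finite cover by sets $\{\rho_{a_j}<t_{a_j}\}$. By downward induction on $j$, gluing along $\rho_{a_j}$ with gap $\log2$ gives a classifier on the part of our set outside the first $j-1$ members of the cover. Each gluing adds $o(L)$ to the sum of the degrees. The case $j=1$ is the proposition. ∎

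### F. Proofs of Theorem 9 and Proposition 10

*Proof of Theorem 9.* Glue the classifiers of Propositions 7 and 8 along $\prod_a\rho_a$, where $a$ runs over the corners, with gap $\eta L$. The numerator traces $\Omega$ within $e^{-L}$ and has degree
$$\big(\kappa_n+C\delta/\eta+C\eta^{1/6}+o(1)\big)L.$$
Let $\delta\to0$ and then $\eta\to0$. Together with Proposition 6, this shows that the least degree that traces $\Omega$ within $e^{-L}$ is $(\kappa_n+o(1))L$. Since $\epsilon_K$ is nonincreasing, the theorem follows. ∎

*Proof of Proposition 10.* Suppose that $\psi_L\in\mathcal P_{\kappa L}$ misclassifies an area of at most $e^{-L}$. Let $X=\{s_1,s_2>\eta,\ s_1+s_2<1-\eta\}$. In each quadrant at a corner, the area element is comparable to $L^2e^{-L(s_1+s_2)}ds$. So the signs are correct over all of $X$ except a set of area $O(e^{-\eta L})$. Applying (4) and letting $\eta\to0$ gives $\kappa\ge\kappa_n/\sqrt2$.

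Conversely, apply Lemmas 12 and 13 with $\kappa=\kappa_n/\sqrt2$ to the triangle $S=\{s_1,s_2\ge\eta,\ s_1+s_2\le1+2\eta\}$, which has area $1/2$. Join the corners as in Proposition 7, and glue with Proposition 8 as above. The result has the correct sign on $E_L$, except possibly at points near a corner with $|z_1z_2|<e^{-L}$. The misclassified area is therefore $O(Le^{-L})$. Letting $\delta'\to0$ and then $\eta\to0$ gives the matching bound. ∎
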